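# Selling Exploration: Bandits with Endogenous Arms and Regret Independent of the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A site that hosts user-generated content can have more potential contributors, $K$, than viewers, $T$, and it can judge a contribution only by showing it. Ghosh and Hummel modeled this as a bandit problem whose arms are created by attention-seeking agents, and obtained $o(T)$ regret by discarding most contributions at random. That works when contributors can stand in for one another. We ask whether a site can compete with the *single best* contributor in a population of any size.

We first show that it cannot if attention is its only instrument. We then let each contributor attach a *stamp*, a non-refundable expense of her own choosing, and give an index mechanism in which the stamp sets her confidence bound. When contributors know their own qualities and these are independent, the mechanism has regret $O(\sqrt T)$ against the best of them in *every* equilibrium, for *every* $K$. Under arbitrary correlation and partial information, the $K$ in the classical $\sqrt{KT}$ bound is replaced by the number of agents who cannot rule out being the best. No mechanism does better by more than a constant factor in the worst case. The mechanism knows neither $K$, $T$ nor the prior. We also treat costly effort and contributors who arrive over time.

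## 1 Introduction

The value of a page of answers, reviews or videos often rests on one contribution. One reader in a hundred thousand may know the answer to a question, while any of the others can produce something that looks like an answer at almost no cost. The site tells them apart by displaying contributions and counting votes. With $K$ contributions and $T$ viewers this costs regret of order $\sqrt{KT}$ [1, 2], so no useful guarantee survives once $K$ is comparable to $T$.

Ghosh and Hummel [10] singled out this regime, and observed that the arms of such a bandit are *endogenous*. People contribute in order to be seen, so exploration is itself a reward and draws in poor contributions. Their remedy is to explore a small random sample. It gives sublinear regret because every agent in their model can approach the maximum quality at a cost that does not depend on $T$. If talent is rare, the sample misses it.

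The contributors, however, often know something about how good they are. The difficulty is to get them to reveal it, since all of them want to be explored. Auctioning the views does not help, because a bid reflects what attention is worth to the bidder. Is there a mechanism that finds the best contributor however large the crowd around her?

**Our contributions.** We add one instrument to the model of [10]. Agents there pay a cost to enter, and we let an agent raise her own entry cost in a way the site can verify. This *stamp* may be a posting fee, a proof of work or a forfeit of reputation points. It is sunk before any vote is cast, and nothing is ever paid back. Agents value a view at private rates between $1$ and $V$.

Our mechanism $\mathcal M_{\rm STAMP}$ sells a stamp of size $n$ for $30Vn$. It ranks a contribution that has average vote $\hat q$ after $k$ views by the lowest value so far of

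$$\hat q+\sqrt{\frac{2\ln^+(n/k)}{k}}-\frac1{\sqrt n}.$$

To state the simplest case of our main result (Theorem 4.1), suppose each agent holds one finished contribution. Let $\pi^*$ be the probability that the best agent assigned, given her own information, to being the best. Then in every equilibrium

$$\text{regret}\le 142\,\sqrt{VT}\;E\big[1/\sqrt{\pi^*}\big].$$

If the agents are symmetric and uninformed, then $\pi^*=1/K$ and this is the classical rate. If qualities are independent and known to their authors, the expectation is bounded by a constant and $K$ disappears. The theorem also covers costly effort, and yields the strong sublinear regret of [10] for every $K\ge2$.

Our lower bounds hold in the best equilibrium of any mechanism, even one that knows the prior. For independent qualities known to their authors, unrestricted $K$ and a constant $V\ge 8$, the worst-case regret is as follows.

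| Setting | Regret against the best contributor |
|---|---|
| No stamps | $\Theta(T)$ |
| One fixed price for entry | $\Omega(T^{2/3})$ |
| Stamps of any size | $\Theta(\sqrt T)$ |
| Stamps of any size, agents arriving over time | $T^{2/3}$, up to a factor $O(\ln^{1/3}T)$ |

Finally, we consider the sequential model left open in [10], where each agent sees all earlier play before acting. A second mechanism has regret $\tilde O(T^{4/5})$ there in every equilibrium, again for every $K$.

**Related work.** Without structure on the arms, algorithms for very many arms need good arms to be common. With $A$ optimal arms, subsampling gives regret $\tilde O(\sqrt{KT/A})$, and no algorithm attains this rate without knowing $A$ [6, 15, 29]. When arms keep arriving, regret against the best so far is linear in general [9].

Among papers on strategic arms, the closest after [10] is by Liu and Ho [20], who deter poor entrants by dropping arms at random. Other work studies arms that withhold rewards [5], exert effort [8, 14, 24] or manipulate clicks [17]. For example, [17] obtains $\tilde O(\sqrt{KT})$ regret in every equilibrium. Paid promotion of content is studied as a bidding problem in [21]. We know of no earlier sublinear bound against the best of an unlimited number of unstructured arms.

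Several ingredients of our result are borrowed. That a sunk expense can signal quality when repeat business follows is the theory of advertising of Nelson [23] and Milgrom and Roberts [22]. Stamps against spam go back to Dwork and Naor [7], and money burning in mechanism design is studied in [12]. Tetenov [26], Zhang, Cheng and Conitzer [28], and Bates et al. [3] use the cost of a test to make bad applicants opt out. Those papers concern approving an applicant, whereas here agents compete and being tested is itself the prize.

Our index is, up to a constant, Lattimore's Unbalanced MOSS [18]. There the learner fixes the parameters $n_i$, and Lattimore shows that regret $B$ against one arm forces regret $\Omega(KT/B)$ against another. What is new here is the sale of these parameters and the equilibrium analysis. Running minima of indices come from Weber [27]. The deviation argument is in the style of smoothness proofs [25] and of Kleinberg, Waggoner and Weyl's analysis of search by auction [16]. Our sequential mechanism resembles the leaderboard of Blum and Hardt [4].

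## 2 Model and Preliminaries

**Content.** There are $T\ge 2$ viewers, one per period. Each sees one contribution or a blank page. A contribution of *quality* $q\in[0,1]$ receives a positive vote with probability $q$, independently at each view. A blank page has quality $0$. We write $I_t$ for the contribution displayed in period $t$.

**Contributors.** There are $K$ agents, and a state $\omega$ is drawn from a common prior. Agent $i$ observes her *type* $\tau_i$, a function of $\omega$. Types may be correlated in any way. The type determines:

- her arrival period $a_i$, before which she cannot be displayed (unless stated otherwise, $a_i=1$);
- her value $v_i\ge1$ for a view and her additional value $w_i\ge0$ for a positive vote, with $v_i+w_i\le V$;
- a set of real effort levels, and a cost $c_i(e)\ge0$ for each.

Effort $e$ produces quality $q_i=Q_i(e,\omega)$, which is nondecreasing in $e$. Since quality depends on $\omega$, an agent need not know her own. We say that contributions are *finished* if each agent has a single effort level and its cost is zero.

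An agent who abstains gets $0$. An agent who contributes with effort $e$, spends $b$ on a stamp, and receives $N_i$ views and $Y_i$ positive votes gets

$$v_iN_i+w_iY_i-c_i(e)-b.$$

The model of [10] has no stamps, $v_i=1$, $w_i=0$, and $Q_i(e,\omega)=e\in[0,\gamma)$. Its types are i.i.d. from a finite set, with continuous increasing costs $c_\tau$ that diverge at $\gamma$.

**Mechanism.** A mechanism offers each agent a menu of messages, called stamps, at nonnegative prices. It then chooses each display using the stamps and the votes so far. In our lower bounds it may also use the agents' identities, $T$ and the prior.

**Solution Concept.** Except in Theorem 4.3, each agent acts once, on the basis of her type alone. An *equilibrium* is any Bayes-Nash equilibrium, symmetric or not. We count private coins and correlating signals as part of the types, so strategies may be taken to be pure. Under $\mathcal M_{\rm STAMP}$, stamps of size above $T$ are dominated by abstaining. An equilibrium therefore exists whenever types and efforts are finite. One also exists in the model of [10], where undominated efforts lie in a compact set and payoffs are continuous [11].

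**Equilibrium Regret.** We compare the mechanism with a planner who sees the whole state.

**Definition 2.1 (Benchmark).** *A benchmark consists of a target effort $e_i^*$ for each agent, depending on $\tau_i$, and a schedule $i_1^*,\dots,i_T^*$, depending on $\omega$, with $a_{i_t^*}\le t$. Put*

$$\theta_i=Q_i(e_i^*,\omega),\qquad C_i=c_i(e_i^*),\qquad T_i=E\big[\#\{t:i_t^*=i\}\mid\tau_i\big].$$

*The regret against the benchmark is $R=E\sum_{t=1}^T(\theta_{i_t^*}-q_{I_t})$.*

Thus $T_i$ is the attention that agent $i$ expects from the planner, and $\sum_iE[T_i]=T$. As with the strong regret of [10], the planner may use contributions that are never made in equilibrium. Regret *against the best agent* refers to the schedule that always names an agent with the largest $\theta_i$ among those who have arrived.

### 2.1 Preliminaries

We generate votes from independent uniform variables $U_{i,k}$ on $[0,1]$, independent of $\omega$. The $k$-th vote on contribution $i$ is positive if $U_{i,k}\le q_i$. This lets us compare an agent's actions outcome by outcome.

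We use two standard facts.

1. *Hoeffding's maximal inequality* [13]. If $S_k$ is the number of positive votes in $k$ views of quality $q$, then for either sign and any $x>0$, $\Pr[\max_{k\le r}\pm(S_k-kq)\ge x]\le e^{-2x^2/r}$.

2. *Change of measure* [19, Chapters 14–15]. Suppose two experiments differ only in that one arm has quality $q$ in the first and $q+\delta\in[\frac14,\frac34]$ in the second. Let $x$ be its expected number of views in the first. Then the expectations of a statistic with values in $[0,L]$ differ by at most $L\delta\sqrt{8x/3}$. This combines Pinsker's inequality, the chain rule and $\mathrm{kl}(q,q+\delta)\le16\delta^2/3$.

## 3 Limits on All Mechanisms

In this section we show that stamps are necessary, and bound what they can achieve. Consider the following population, with $1\le s\le K/2$ and $w_i=0$. Each agent has one possible contribution, which costs $c$. Independently, each agent is a *candidate* with probability $s/K$ and is *ordinary* otherwise.

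- An ordinary agent has value $V$ and quality $\frac12$.
- A candidate has value $1$. Independently, her quality is $\frac12+\delta$ with probability $1/s$, and $\frac12$ otherwise.

Each agent knows only her own class. When $s=1$, she therefore knows her quality.

**Theorem 3.1.** *Let $B\ge0$, and suppose that*

$$H=\frac{2T}K+\frac cV+\frac B{sV}\le\frac T4,\qquad \delta=\frac18\min\{1,H^{-1/2}\}.$$

*In any equilibrium of any mechanism in which the candidates' expected total spending on stamps is at most $B$, the regret against the best agent is at least $\delta T/6$.*

Proofs are collected in the appendix. The idea is that an ordinary agent can imitate a candidate, and the site cannot afford to test everyone who would do so.

**Corollary 3.1.** *Let $K\ge T$, with $T$ sufficiently large.*

*(a) Without stamps, regret $\Omega(T)$ is unavoidable for every fixed entry cost $c$, even when $V=1$ and agents know their qualities.*

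*(b) With arbitrary stamps, regret $\Omega(\sqrt{sVT})$ is unavoidable for finished contributions whenever $8\le sV\le T$.*

*(c) If expected total spending is at most $B\le T/8$, regret $\Omega(T/\sqrt{B+2})$ is unavoidable.*

*(d) If entry has a single price, fixed independently of the population, regret $\Omega(T^{2/3})$ is unavoidable.*

*Parts (c) and (d) hold for $V=1$ and finished contributions with independent qualities known to their authors.*

Part (a) applies in particular to the mechanism of [10], for every sample size. Part (d) explains why agents must choose the size of their stamps. A low price admits the crowd, and a high price deters a good agent who fears that a better one is present.

## 4 Removing the Number of Arms from the Regret

### 4.1 The $\mathcal M_{\rm STAMP}$ Mechanism

Write $\ln^+x=\max\{\ln x,0\}$.

**Definition 4.1 ($\mathcal M_{\rm STAMP}$).** *Each contributor chooses an integer $n\ge1$ and spends $30Vn$. Let $\hat q_k$ be the average of her first $k$ votes. Her index after $k$ views is $m_k$, where $m_0=1$ and*

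$$m_k=\min\Big\{m_{k-1},\ \hat q_k+\sqrt{\frac{2\ln^+(n/k)}k}-\frac1{\sqrt n}\Big\}.$$

*In each period the mechanism displays the available contribution with the largest index, or a blank page if there is none. Ties follow a random order drawn in advance.*

We treat the tie order as part of the state. Indices lie in $[-1,1]$, are nonincreasing in $k$, and are nondecreasing in $n$ and in each vote. Let $M_t$ be the index of the contribution displayed in period $t$, just before it is displayed, and let $M_t=-1$ for a blank page. We call $M_t$ the *prevailing index*.

The analysis places $M_t$ between the benchmark and the displayed quality. We start with a statement about a single arm.

**Lemma 4.1.** *For a contribution of quality $q$ with a stamp of size $n$:*

*(a) $E\sum_{k\ge0}\big(m_k-q+\frac1{2\sqrt n}\big)^+\le7\sqrt n$.*

*(b) If $\delta>0$ and $n\ge4/\delta^2$, then $\Pr[\inf_km_k<q-\delta]\le128/(n\delta^2)^2$.*

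By part (a), the index understates quality by $1/(2\sqrt n)$ per view, apart from a total expected error of $7\sqrt n$. That error is made up after $14n$ views. The stamp is priced so that nobody buys it unless she expects at least $30n$ views. Hence each entrant, on average, makes up for her own exploration.

**Lemma 4.2.** *In every equilibrium, $E\sum_t(M_t-q_{I_t})\le0$. Moreover, for every benchmark,*

$$E\sum_{t:\,I_t\ne i_t^*}(M_t-q_{I_t})\le2\sum_iE\sqrt{T_i}.$$

An agent with $T_i=0$ adds nothing to this bound, and this is where $K$ disappears. It remains to show that the prevailing index is high. The next lemma says that an agent who raises her index takes over all the periods in which it was low.

**Lemma 4.3.** *Fix $\omega$, the variables $U_{j,k}$ and the actions of all agents but $i$. Suppose a change of action replaces $i$'s indices $m_k$ by $m_k'\ge m_k$, where abstaining counts as $m_k=-2$. Then her new number of views satisfies $N_i'\ge N_i$. If also $m'_k\ge\ell$ for all $k$, then*

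$$N_i'-N_i\ge\#\{t\ge a_i: I_t\ne i,\ M_t<\ell\},$$

*where $I_t$ and $M_t$ refer to the original run.*

In equilibrium no such takeover is profitable. Applying this at every scale gives the following bound.

**Lemma 4.4.** *In every equilibrium and for every benchmark,*

$$E\sum_{t:\,I_t\ne i_t^*}(\theta_{i_t^*}-M_t)^+\le\sum_iE\Big[140\sqrt{VT_i}+2\min\{C_i,T_i\}\Big].$$

The remaining source of regret is that the right agent may be displayed but have exerted too little effort. Put $\Gamma_i=0$ if agent $i$ has a single effort level. Otherwise put $\Gamma_i=\min\{C_i/w_i,T_i\}$, read as $T_i$ when $w_i=0$.

**Theorem 4.1.** *For every population, every equilibrium of $\mathcal M_{\rm STAMP}$ and every benchmark,*

$$R\le\sum_iE\Big[142\sqrt{VT_i}+2\min\{C_i,T_i\}+\Gamma_i\Big].$$

For finished contributions only the first term remains. If the schedule always names the best agent $i^*$, then $T_i=T\pi_i$ with $\pi_i=\Pr[i^*=i\mid\tau_i]$. Since $\sum_iE\sqrt{\pi_i}=E[1/\sqrt{\pi_{i^*}}]$, this gives the bound in the introduction.

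**Corollary 4.1 (Shortlists).** *Let contributions be finished, with any arrival periods. Let $S$ be a random set of agents such that $\tau_i$ determines whether $i\in S$. In every equilibrium, the regret against any schedule that uses only members of $S$ is at most $142\sqrt{VT\,E|S|}$.*

The mechanism does not know $S$, and the bound holds for all shortlists at once. In the population of §3, take $S$ to be the candidates together with agent 1. The resulting bound $O(\sqrt{sVT})$ matches Corollary 3.1(b) in all three parameters.

**Corollary 4.2 (The best contributor).** *Suppose the $\theta_i$ are independent, each agent knows her own $\theta_i$, and $C_i\le C$. The following hold in every equilibrium, with absolute constants.*

*(a) If $K\ge2$, the regret against the second-largest $\theta_i$ is $O(\sqrt{(V+C)T})$.*

*(b) The regret against the largest $\theta_i$ is $O(\sqrt{(V+C)T})$ if each agent has a single effort level. It is $O(\sqrt{(V+C/w)T})$ if all $w_i\ge w$ for some $w\in(0,1]$.*

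*(c) If all $w_i=0$ and $C\ge1$, a variant of the mechanism that knows $T$ and $C$ has regret $O(\sqrt{(V+C\ln T)T})$ against the largest $\theta_i$.*

An agent with no close rival who values only views has no reason to work. The variant in (c) gives her one by awarding a few final periods in proportion to positive votes.

Stamps help even when agents know nothing about their own contributions.

**Corollary 4.3 (Uninformed agents).** *Suppose $K$ finished contributions, $A$ of which have the maximum quality, are assigned to the agents in uniformly random order. Then the regret against the best agent is $O(\sqrt{VKT/A})$ in every equilibrium.*

No ordinary bandit algorithm has this guarantee for all $A$ [15, 29]. Here the agents know the prior, and their stamps set the amount of exploration.

**Corollary 4.4.** *In the model of [10] with stamps, for every $K\ge2$, every equilibrium and every $\epsilon\in(0,\gamma)$,*

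$$\gamma T-E\sum_tq_{I_t}\le\epsilon T+4\max_\tau c_\tau(\gamma-\epsilon)+280\sqrt T.$$

*In particular, $\mathcal M_{\rm STAMP}$ has strong sublinear equilibrium regret however fast $K$ grows.*

### 4.2 Contributions Arriving over Time

Now let agents arrive in fixed periods $1=a_1\le\dots\le a_K$, and measure regret against the best agent so far. We first keep stamps and traffic private, so that Theorem 4.1 applies as it stands.

**Theorem 4.2.** *Let contributions be finished, with qualities known to their authors.*

*(a) If each agent also knows the qualities of the agents before her, then $\mathcal M_{\rm STAMP}$ has regret $O(V^{1/3}T^{2/3})$ in every equilibrium, for every joint distribution of qualities.*

*(b) If qualities are independent, it has regret $O((V\ln T)^{1/3}T^{2/3})$ in every equilibrium.*

*(c) For $V=2$ and $T\ge8$, there is a population as in (b) on which every equilibrium of every mechanism has regret at least $T^{2/3}/64$.*

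Next consider the *public* sequential game. Each agent sees the entire past before acting, including stamps, votes and the true qualities of earlier contributions. She knows the quality of each of her options. Her options and costs may depend on the past, so she may, for instance, copy earlier content. Lemma 4.4 no longer applies, because later agents can react to a deviation. We therefore offer a reward that they cannot take away.

**Definition 4.2 ($\mathcal M_{\rm LADDER}$).** *Let $s=\lceil(T/(V\ln T))^{1/5}\rceil$, $n=\lceil2s^2\ln T\rceil$, $F=Vsn$ and $P=\lceil5F\rceil$. Entry costs $F$. Entrants are served one at a time in order of arrival. Each is tested for $n$ periods and assigned the level $\lfloor s\hat q\rfloor$, where $\hat q$ is her average vote. If her level exceeds all earlier levels, she becomes the leader and is displayed for $P$ more periods. When nobody is waiting, the leader is displayed if there is one.*

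Let $\hat\theta_i$ be the quality of agent $i$'s contribution if she makes one. If she abstains, let it be the supremum of the qualities she could have produced at cost at most $T^{3/5}$, or $0$ if there are none. For finished contributions, $\hat\theta_i$ is simply her quality.

**Theorem 4.3.** *In every Bayes-Nash equilibrium of the public sequential game, $\mathcal M_{\rm LADDER}$ satisfies*

$$E\sum_t\Big(\max_{i:\,a_i\le t}\hat\theta_i-q_{I_t}\Big)=O\big((V\ln T)^{1/5}T^{4/5}\big).$$

*With the costs of [10] and one agent arriving per period, its strong regret is $o(T)$.*

## 5 Discussion

The factor $\sqrt K$ in bandit regret is the cost of trying arms that turn out to be bad. When arms are supplied by people who want them tried, this cost can be passed to the suppliers. Only the uncertainty that they themselves cannot resolve then remains. Several limitations suggest further work.

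**The cost of stamps.** Regret measures the viewers' welfare only. Total spending on stamps is at most $VT$ in expectation, and Corollary 3.1(c) shows that $O(\sqrt T)$ regret requires linear spending in the worst case. Fees are transfers, but proofs of work are waste. We have not determined the best tradeoff between waste and regret, nor the optimal dependence on the effort cost $C$.

**Mistaken contributors.** We assume correct beliefs and a known bound $V$. For an agent with $T_i=0$, the proof uses only that her stamp does not cost more than her expected attention is worth. If she violates this with a stamp of size $n$, the bound grows by at most $7\sqrt n$. A mechanism that learns $V$ would be valuable.

**Richer pages and public play.** We display one contribution per viewer, and our proof of Lemma 4.3 depends on this. We also do not know whether the exponent $4/5$ in Theorem 4.3 can be improved.

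# APPENDIX

## A Proofs

**Proof of Theorem 3.1:** Let $b_i$ be agent $i$'s expected spending as a candidate. Let $x_i$ be her expected number of views if she acts as a candidate and has quality $\frac12$. Let $y_i$ be her expected number of views in equilibrium when she is ordinary.

Types are independent, so an ordinary agent who imitates a candidate earns at least $Vx_i-b_i-c$. Her equilibrium payoff is at most $Vy_i$. Hence $x_i\le y_i+(b_i+c)/V$. We also have $(1-s/K)\sum_iy_i\le T$ and $(s/K)\sum_ib_i\le B$. Together these give $\frac1K\sum_ix_i\le H$.

Each agent has quality $\frac12+\delta$ with probability $1/K$. By change of measure and concavity, the expected number of views given to such agents is at most

$$\frac1K\sum_i\Big(x_i+T\delta\sqrt{8x_i/3}\Big)\le H+T\delta\sqrt{8H/3}\le0.46\,T.$$

The expected reward is therefore at most $T/2+0.46\,\delta T$. Such an agent exists with probability at least $1-1/e>0.63$, so the regret is at least $0.17\,\delta T$. $\square$

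**Proof of Corollary 3.1:** Note that $2T/K\le2$. For (a), take $s=V=1$ and $B=0$. For (c), take $s=V=1$ and $c=0$.

For (b), take $c=0$. Candidates value a view at $1$ and can abstain, so their expected total spending is at most $B=T$. Then $H\le2+T/(sV)\le\min\{T/4,\,3T/(sV)\}$ for $T\ge16$.

For (d), let $F$ be the price. If $F\le T^{2/3}$, apply Theorem 3.1 with $s=V=1$, $c=0$ and $B=T^{2/3}$. Otherwise put $p=T^{-1/3}/2$, so that $F>2pT$. Let agent 1 privately have quality $0$ with probability $p$ and quality $1$ otherwise. Let agent 2 have quality $\frac12$, and let all others have quality $0$.

If agent 2 abstains, the event $q_1=0$ contributes regret $pT/2$. If she enters, she expects at least $F$ views, of which at most $pT$ come from the event $q_1=0$. Each remaining view contributes regret $\frac12$. In both cases the regret is at least $pT/2=T^{2/3}/4$. $\square$

**Proof of Lemma 4.1:** (a) Put $\epsilon=1/(2\sqrt n)$. The term $k=0$ is at most $3/2$. For $k\ge1$,

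$$(m_k-q+\epsilon)^+\le(\hat q_k-q-\epsilon)^++\sqrt{2\ln^+(n/k)/k}.$$

Hoeffding's inequality gives

$$\sum_{k\ge1}E(\hat q_k-q-\epsilon)^+\le\int_\epsilon^\infty\sum_{k\ge1}e^{-2kx^2}\,dx\le\int_\epsilon^\infty\frac{dx}{2x^2}=\sqrt n.$$

The square roots decrease in $k$, so their sum is at most $\int_0^n\sqrt{2\ln(n/x)/x}\,dx=2\sqrt{\pi n}$. Finally, $3/2+(1+2\sqrt\pi)\sqrt n\le7\sqrt n$.

(b) We use the peeling argument of [1, 18]. Put $x=\delta/2$, so that $1/\sqrt n\le x$. If $\inf_km_k<q-\delta$, then for some $k\ge1$,

$$kq-S_k>kx+\sqrt{2k\ln^+(n/k)}.$$

For $2^j\le k<2^{j+1}$, the right side is at least $2^jx+\sqrt{2^{j+1}L_j}$, where $L_j=\ln^+(n/2^{j+1})$. By the maximal inequality, this happens for some $k$ in the range with probability at most

$$\exp(-2^jx^2-2L_j)\le\frac4{(nx^2)^2}\,y_j^2e^{-y_j},\qquad y_j=2^jx^2.$$

As a function of real $j$, the quantity $y_j^2e^{-y_j}$ is unimodal. Its sum over the integers is at most its maximum plus its integral, which is $4/e^2+1/\ln2<2$. The total probability is at most $8/(nx^2)^2=128/(n\delta^2)^2$. $\square$

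**Proof of Lemma 4.2:** Blank pages contribute negative terms. Condition on the type of an agent $i$ who enters with a stamp of size $n$. She could abstain, and each view is worth at most $V$ to her, so $E[N_i\mid\tau_i]\ge30n$.

Let $D_i$ be the sum in Lemma 4.1(a) for her contribution. That lemma applies for each $\omega$, so $E[D_i\mid\tau_i]\le7\sqrt n$. For any set $J$ of periods in which she is displayed,

$$\sum_{t\in J}(M_t-q_i)\le D_i-\frac{|J|}{2\sqrt n}.$$

If $J$ consists of all her displays, the conditional expectation of the right side is at most $7\sqrt n-15\sqrt n<0$. Summing over $i$ proves the first claim.

For the second claim, take $J=\{t:I_t=i\ne i_t^*\}$. Then $E[|J|\mid\tau_i]\ge(30n-T_i)^+$, so the conditional expectation is at most

$$7\sqrt n-\frac{(30n-T_i)^+}{2\sqrt n}.$$

This is at most $0$ if $T_i\le16n$. Otherwise it is at most $7\sqrt n\le2\sqrt{T_i}$. Sum over $i$. $\square$

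**Proof of Lemma 4.3:** Treat the blank page as an arm that is always available, has index $-1$ and is last in the tie order. An abstaining agent, with index $-2$, is then never displayed. Let $p_j(k)$ be the priority of arm $j$ after $k$ views, meaning its index refined by the tie order. Priorities are nonincreasing in $k$, and different arms never tie. The two runs agree before period $a_i$.

We claim that no arm $j\ne i$ ever has more views in the new run than in the original. Suppose this first fails in period $t$, for arm $j$. Let $k_l$ and $k'_l$ be the view counts before period $t$ in the two runs. Then $k'_l\le k_l$ for all $l\ne i$, and $k'_j=k_j$. The new run displays $j$, and the original displays some $l\ne j$.

If $l\ne i$, then $p_l(k'_l)\ge p_l(k_l)>p_j(k_j)$, so the new run would not display $j$. Hence $l=i$, and

$$p_i(k_i)>p_j(k_j)>p'_i(k'_i)\ge p_i(k'_i).$$

This forces $k'_i>k_i$. The counts have the same total, so $k'_h<k_h$ for some $h\notin\{i,j\}$. The original run gave $h$ its $(k'_h+1)$-st view before period $t$, and no earlier than $a_i$. In that period $h$ beat $i$, so $p_h(k'_h)>p_i(k_i)>p_j(k_j)$. The new run therefore prefers $h$ to $j$ in period $t$, a contradiction.

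The claim gives $N'_i-N_i=\sum_{j\ne i}(N_j-N'_j)$, with every term nonnegative.

Now let $m'_k\ge\ell$ for all $k$. Suppose the original run gives $j\ne i$ its $r$-th view in a period $t\ge a_i$ with $M_t<\ell$. The new run does not give $j$ an $r$-th view before $a_i$, since the runs agree until then. It does not do so afterwards either, since $i$ has the larger index. So $N'_j<r\le N_j$. There are thus at most $N_j-N'_j$ such views of $j$, and summing over $j$ finishes the proof. $\square$

**Proof of Lemma 4.4:** For $\delta\in(0,2]$ let

$$Z_i(\delta)=\#\{t: i_t^*=i,\ I_t\ne i,\ M_t<\theta_i-\delta\}.$$

Since $\theta_i-M_t\le2$, the sum to be bounded equals $\sum_i\int_0^2Z_i(\delta)\,d\delta$. Condition on $\tau_i$ throughout. We have $E[Z_i(\delta)]\le T_i$, so we may assume $T_i>0$.

Fix an integer $n'\ge4/\delta^2$. Let $i$ deviate to the larger of her effort and $e_i^*$, and to the larger of her stamp size and $n'$. If she was abstaining, she uses $e_i^*$ and $n'$. The deviation costs her at most $C_i+30Vn'$ more. It raises her indices, so by Lemma 4.3 it reduces neither her views nor her positive votes. Since $v_i\ge1$, equilibrium requires

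$$E[N'_i-N_i]\le C_i+30Vn'.$$

Let $G$ be the event that the indices computed from the $U_{i,k}$ with quality $\theta_i$ and size $n'$ never fall below $\theta_i-\delta$. Her indices after deviating are at least as large as these. So on $G$, Lemma 4.3 gives $N'_i-N_i\ge Z_i(\delta)$.

Off $G$, we bound $Z_i(\delta)$ by $\#\{t:i_t^*=i\}$, which is a function of $\omega$. Lemma 4.1(b) bounds $\Pr[G^c\mid\omega]$. Hence

$$E[Z_i(\delta)]\le C_i+30Vn'+\frac{128\,T_i}{(n'\delta^2)^2}.\tag{1}$$

Put $\delta_0=35\sqrt{V/T_i}$. For $\delta_0\le\delta\le2$, write $y=\delta/\delta_0$ and choose $n'=\lceil16y^{2/3}/\delta^2\rceil$. The number being rounded is at least $4$, so $n'\le20y^{2/3}/\delta^2$. The second term of (1) is then at most $\frac{600}{1225}T_iy^{-4/3}$, and the third is at most $\frac12T_iy^{-4/3}$. Therefore

$$E[Z_i(\delta)]\le\min\{C_i,T_i\}+T_iy^{-4/3}.$$

Using the bound $T_i$ for $\delta<\delta_0$, we obtain

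$$\int_0^2E[Z_i(\delta)]\,d\delta\le2\min\{C_i,T_i\}+T_i\delta_0\Big(1+\int_1^\infty y^{-4/3}dy\Big)=2\min\{C_i,T_i\}+140\sqrt{VT_i}.$$

Average over $\tau_i$ and sum over $i$. $\square$

**Proof of Theorem 4.1:** Write

$$\sum_t(\theta_{i_t^*}-q_{I_t})=\sum_{t:\,I_t\ne i_t^*}(\theta_{i_t^*}-M_t)+\sum_{t:\,I_t\ne i_t^*}(M_t-q_{I_t})+\sum_i\ \sum_{t:\,I_t=i_t^*=i}(\theta_i-q_i).$$

Lemmas 4.4 and 4.2 bound the first two sums. It remains to show that, given $\tau_i$, agent $i$'s part of the third has expectation at most $\Gamma_i$. It is at most $T_i$, and it is nonpositive unless she enters with effort below $e_i^*$.

In that case, let her raise her effort to $e_i^*$ and keep her stamp. This costs at most $C_i$. By Lemma 4.3 she loses no views, so she gains at least $\#\{k\le N_i:q_i<U_{i,k}\le\theta_i\}$ positive votes. Given $\omega$, the event $\{N_i\ge k\}$ is independent of $U_{i,k}$. Equilibrium therefore requires

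$$w_i\,E[(\theta_i-q_i)N_i\mid\tau_i]\le C_i.$$

As $\theta_i\ge q_i$ here, her part has expectation at most $C_i/w_i$ when $w_i>0$. $\square$

**Proof of Corollary 4.1:** We have $T_i=0$ when $i\notin S$. By Cauchy-Schwarz, $\sum_iE\sqrt{T_i}\le(E|S|\sum_iE[T_i])^{1/2}=\sqrt{T\,E|S|}$. $\square$

**Proposition A.1.** *Fix target efforts and two schedules with $i_t^*\ne j_t^*$ for all $t$. In every equilibrium of $\mathcal M_{\rm STAMP}$, the quantity $E\sum_t(\min\{\theta_{i_t^*},\theta_{j_t^*}\}-q_{I_t})$ is at most the sum of the bounds in Lemma 4.4 for the two schedules.*

*Proof.* By the first claim of Lemma 4.2, it suffices to bound the same expression with $M_t$ in place of $q_{I_t}$. In each period at least one of $i_t^*$ and $j_t^*$ is not displayed. So $\min\{\theta_{i_t^*},\theta_{j_t^*}\}-M_t$ is at most a term on the left side of Lemma 4.4 for one of the two schedules. $\square$

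**Proof of Corollary 4.2:** Rank agents by the pairs $\zeta_i=(\theta_i,i)$ in lexicographic order, and let $r(z)=\sum_j\Pr[\zeta_j>z]$. Given $\theta_i$, the number $X$ of agents above $i$ is a sum of independent indicators with mean at least $r(\zeta_i)-1$. So

$$\Pr[X\le1\mid\theta_i]\le2E[2^{-X}\mid\theta_i]\le2e^{-(r(\zeta_i)-1)/2}\le4e^{-r(\zeta_i)/2}.$$

For the schedule that names the best agent, and for the one that names the second best, it follows that $E[T_i\mid\theta_i]\le4Te^{-r(\zeta_i)/2}$.

The $\zeta_i$ have disjoint ranges, so $\sum_i\Pr[\zeta_i\ge z]\le r(z)+1$. Taking the supremum over the upward-closed set $\{z:r(z)\le x\}$ gives $\sum_i\Pr[r(\zeta_i)\le x]\le x+1$. Integrating over level sets, every nonincreasing $g\ge0$ satisfies

$$\sum_iE\,g(r(\zeta_i))\le g(0)+\int_0^\infty g(x)\,dx.$$

Apply this to $g(x)=2\sqrt Te^{-x/4}$ and to $g(x)=\min\{L,4Te^{-x/2}\}$, where $L\ge1$. By Jensen's inequality conditional on $\theta_i$, both schedules satisfy

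$$\sum_iE\sqrt{T_i}\le10\sqrt T,\qquad\sum_iE\min\{L,T_i\}\le L(3+2\ln 4T).\tag{2}$$

Since $\min\{x,T_i\}\le\sqrt{xT_i}$, part (a) follows from Proposition A.1 and part (b) from Theorem 4.1.

For (c), let $D=\lceil\sqrt{CT\ln T}\rceil$. The claim is trivial if $D>T/2$. Otherwise run $\mathcal M_{\rm STAMP}$ with parameter $2V$ for $T'=T-D$ periods, and then pick one of those periods uniformly at random. If it had a positive vote, display its contribution in the last $D$ periods. If not, leave them blank.

Expected payoffs are exactly those of the $T'$-period game with $w_i=v_iD/T'$, which lies in $[D/T,v_i]$. Apply Theorem 4.1 to that game, using (2) with $L=CT/D$. Counting the last $D$ periods in full, the regret is $O(\sqrt{(V+C)T}+(CT/D)\ln T+D)$, as required. $\square$

**Proof of Corollary 4.3:** Let $i^*$ be the lowest-numbered agent with maximum quality, and let $s=\lceil K/A\rceil$. Then $\Pr[i^*>rs]\le(1-A/K)^{rs}\le e^{-r}$ for integers $r\ge0$. By Cauchy-Schwarz, agents $rs+1,\dots,(r+1)s$ contribute at most $\sqrt{sTe^{-r}}$ to $\sum_iE\sqrt{T_i}$. Sum over $r$ and apply Theorem 4.1. $\square$

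**Proof of Corollary 4.4:** Apply Proposition A.1 with $V=1$, target effort $\gamma-\epsilon$, and the schedules $i_t^*=1$ and $j_t^*=2$. $\square$

**Proof of Theorem 4.2:** For an integer $s\ge1$, let $\lambda_i=\lfloor s\theta_i\rfloor$ be the *level* of agent $i$. In (a) and (b) we define a shortlist $S$ containing agent 1, and apply Corollary 4.1 to the schedule that names the best member of $S$ so far. Whenever $S$ contains the first agent of every level that occurs, this schedule is within $1/s$ of the best agent so far. We may assume $V\le T$ in (a) and $V\ln T\le T$ in (b), since the bounds are otherwise trivial.

(a) Let $S$ consist of the first agent of each level. Each agent knows whether she belongs to $S$, and $|S|\le s+1$. The regret is at most $T/s+142\sqrt{V(s+1)T}$. Take $s=\lceil(T/V)^{1/3}\rceil$.

(b) Let $\mu_i(\lambda)=\sum_{j<i}\Pr[\lambda_j=\lambda]$ and $S=\{i:\mu_i(\lambda_i)\le\ln T\}$. Then $E|S|\le(s+1)(1+\ln T)$.

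Fix a level $\lambda$, and let $i$ be the first agent, if there is one, with $\mu_i(\lambda)>\ln T$. The first agent of level $\lambda$ lies outside $S$ only if nobody before $i$ has level $\lambda$. By independence this has probability at most $1/T$. So the regret is at most

$$T/s+(s+1)+142\sqrt{V(s+1)(1+\ln T)T}.$$

Take $s=\lceil(T/(V\ln T))^{1/3}\rceil$.

(c) Let $s=\lceil3T^{1/3}\rceil$ and $\delta=1/(8s)$. Divide the periods into $s$ consecutive blocks, of lengths $1\le\ell_r\le2T/s$. At the start of block $r$, one hundred agents arrive. Independently, each is *strong* with probability $1/100$ and *ordinary* otherwise, and knows only her own class. Ordinary agents have value $2$ and quality $y_r=\frac14+2r\delta$. Strong agents have value $1$ and quality $y_r+\delta$. All $w_i$ are $0$.

Consider agent $i$ of block $r$. When she is strong, let $x_i$ and $x'_i$ be her expected views during and after the block. Her expected spending is then at most $x_i+x'_i$. When she is ordinary, let $z_i$ be her expected views.

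Apply change of measure to the play up to the end of block $r$. If she is ordinary and imitates a strong agent, her expected views during the block are at least $x_i-\ell_r\delta\sqrt{8\ell_r/3}\ge x_i-\ell_r/18$. Equilibrium requires

$$2z_i\ge2(x_i-\ell_r/18)-(x_i+x'_i).$$

Since $0.99\sum_iz_i\le T$, summing gives

$$\frac1{100}\sum_i(x_i-x'_i)\le\frac T9+\frac{2T}{99}=\frac{13T}{99}.$$

In block $r$, measure qualities relative to $y_r$. The benchmark has expectation at least $(1-1/e)\delta$. A strong agent of block $r$ gives $\delta$, a strong agent of an earlier block gives at most $-\delta$, and any other display gives at most $0$. The regret is therefore at least

$$\Big(1-\frac1e-\frac{13}{99}\Big)\delta T\ge\frac{T}{16s}\ge\frac{T^{2/3}}{64}.\qquad\square$$

**Proof of Theorem 4.3:** We may assume $V\ln T\le T$. Put $\epsilon=1/s$, and note that $F\ge T^{3/5}$. Let $k$ be the number of entrants. Expected payoffs are nonnegative and all views together are worth at most $VT$. So $F\,E[k]\le VT$, that is, $nE[k]\le T/s$.

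At most $s+1$ entrants become leader. Tests and the $P$-period prizes therefore occupy at most $W=(k+1)n+(s+1)P$ periods. Let $k_i$ be the number of entrants before agent $i$, and call her *early* if $a_i+(k_i+1)n+(s+1)P\le T$. Every agent with $a_i\le T-W$ is early. If an early agent enters, her test and any prize are completed whatever later agents do.

Say that a test *errs* if $|\hat q-q|>\epsilon$. Each test errs with probability at most $2/T^4$. So the event $\mathcal B$ that some completed test errs has probability at most $2/T^3$.

Let $\mathcal G_i$ be generated by the state and the history when $i$ acts. For early $i$, let $\beta_i$ be the probability given $\mathcal G_i$ that the test of some earlier entrant errs. This depends only on the public past, and $\beta_i\le\Pr[\mathcal B\mid\mathcal G_i]$. By Doob's maximal inequality, the probability that some early agent has $\beta_i>\frac14$ is at most $4\Pr[\mathcal B]$.

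Suppose an early agent has $\beta_i\le\frac14$, and has an option of cost at most $T^{3/5}$ whose quality exceeds that of every earlier entrant by $3\epsilon$. By taking it she becomes leader with probability at least $\frac34-2/T^4\ge\frac12$. Her expected payoff is then at least $P/2-2F>0$, so in equilibrium she does not abstain.

Hence, outside an event of probability $5\Pr[\mathcal B]$, the following holds in every period $t\le T-W$. The quantity $\max_{a_i\le t}\hat\theta_i$ is within $3\epsilon$ of the quality of the best entrant so far, and is $0$ if there is none. If the period is not used for a test or a prize, every entrant so far has been tested, and the leader is within $3\epsilon$ of the best of them. The regret is thus at most

$$6T/s+2E[W]+10/T^2=O(T/s+Vs^4\ln T)=O\big((V\ln T)^{1/5}T^{4/5}\big).$$

For the last claim, let $\gamma_T$ be the largest quality that every type can produce at cost at most $T^{3/5}$, so that $\gamma_T\to\gamma$. By any period $t>k$, some agent has arrived and abstained, and she has $\hat\theta_i\ge\gamma_T$. The strong regret therefore exceeds the bound above by at most $(\gamma-\gamma_T)T+E[k]=o(T)$. $\square$
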